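# Largest eigenvalue of deep products of dilute random sign matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the largest eigenvalue of $X(1)\cdots X(M)(X(1)\cdots X(M))^T$ when the factors are independent $n\times n$ dilute matrices with fixed mean connectivity $c>1$ and symmetric non-zero entries $\pm c^{-1/2}$. The depth $M$ lies between $(\log\log n)^3$ and any fixed power of $\log n$. For dense factors the spectral density ends at $\lambda_+=M(1+1/M)^{M+1}$. We prove that for dilute factors the largest eigenvalue is asymptotically at least $\frac{c}{c-1}\lambda_+$. This bound is attained exactly when $M$ is asymptotically at least an explicit critical depth $M_*$. The critical depth has order $(\log n/c^{\log^* n})^2$, where $\log^*$ is the iterated logarithm.

## 1. Introduction

Much is known about the singular values of products of dense random matrices. For a fixed number $M$ of square factors, their squares follow the Fuss–Catalan law [2, 3]. When $M$ grows, the upper edge is understood for Gaussian factors [4, 5], and the global law is universal among dense ensembles [6]. For bounded, freely independent, identically distributed factors, the upper edge grows like $eVM$, where $V$ is the variance of the normalised squared singular values of one factor [7].

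Dupic and Pérez Castillo [1] derived cavity equations for products of dilute matrices and solved them in the limit of infinite connectivity. For square factors they obtained the upper endpoint
$$\lambda_+=M\left(1+\frac1M\right)^{M+1}\sim eM,$$
and compared it numerically with the largest eigenvalue as $M$ increases. We ask how much of this formula survives if the connectivity stays bounded.

A single matrix suggests that none of it does. At bounded connectivity its norm diverges with $n$ [8], and vertices of large degree produce outliers until the connectivity reaches a sharp threshold of order $\log n$ [9, 10]. We show that depth can replace connectivity. For random signs and fixed $c>1$, the formula holds again, up to the exact factor $c/(c-1)$, for polylogarithmic depths beyond a sharp threshold slightly below $\log^2n$. We also compute the excess below the threshold. To our knowledge, the norm of a deep product at bounded connectivity had not been determined before.

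Several ingredients come from earlier work. Non-backtracking matrices weighted by cavity messages appear in [11, 12]. Our count of walks builds on [13] and on [14], where a graph with few short cycles is fixed and only its signs are averaged. That a single atypical vertex can determine the norm is the mechanism of [9, 10]. Iterated logarithms are known to govern the largest neighbourhoods of fixed radius in sparse random graphs [15].

Section 2 states the result and describes the multipartite graph. In section 3 we show that the cavity equations have a solution on this graph. Sections 4 and 5 prove the upper and lower bounds, and section 6 concludes. The probabilistic estimates on the graph are derived in two appendices.

## 2. The largest eigenvalue as a path counting problem

### 2.1 The ensemble and the result

Fix $c>1$. Let $X(1),\dots,X(M)$ be $n\times n$ matrices whose entries are all independent. Each entry equals $\pm c^{-1/2}$ with probability $c/(2n)$ for each sign, and is zero otherwise. Put
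$$Y=X(1)\cdots X(M)\,(X(1)\cdots X(M))^T .$$

Let $W_j$ be $c^{-j}$ times the size of generation $j$ of a Galton–Watson process with Poisson$(c)$ offspring. This martingale converges in $L^2$ to a variable $W$ [16], with
$$\mathbb EW=1,\qquad \mathbb EW^2=\sigma:=\frac c{c-1}.$$
The function $\phi(\theta)=\mathbb Ee^{\theta W}$ is finite and satisfies
$$\log\phi(\theta)=c\,(\phi(\theta/c)-1).\tag{1}$$
Define $\theta_n$ by $\phi(\theta_n)=n$, and set
$$\Xi=\left(\frac{\log n}{2\theta_n}\right)^2,\qquad M_*=\frac{\Xi}{\sigma}.$$
Appendix A shows that $\theta_n\asymp c^{\log^*n}$. Here $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most one.

**Theorem 1.** *Fix $c>1$ and $D>0$. Suppose that $(\log\log n)^3\le M\le(\log n)^D$, and put $\mu=\min(1,M/M_*)$. Then, in probability as $n\to\infty$,*
$$\lambda_{\max}(Y)=(1+o(1))\;\frac{c}{c-1}\;\frac{e^{\mu-1}}{\mu}\;\lambda_+ .$$
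*In particular, $\lambda_{\max}(Y)/\lambda_+\to c/(c-1)$ if and only if $\liminf M/M_*\ge1$.*

The last assertion follows because $e^{\mu-1}>\mu$ for $\mu<1$. With
$$N=\max(\sigma M,\Xi)$$
we have $\mu=\sigma M/N$, and the theorem says that $\lambda_{\max}\sim Ne^{\mu}$. We prove it in this form.

Throughout, $\epsilon>0$ is small and fixed, and $n$ is large. Constants $C$ may depend on $c$, $D$, $\epsilon$ and the order of any fixed moment. The symbol $\Pi$ denotes a bound of the form $(\log n)^C$. Both may change from line to line. We put
$$\ell=\lceil(\log\log n)^2\rceil ,$$
so that $c^{\ell}=n^{o(1)}$, while $\Pi c^{-a\ell}\to0$ for every $a>0$.

### 2.2 The multipartite graph

The non-zero entries define a graph $G$ on layers $V_0,\dots,V_M$, each with $n$ vertices. There is an edge $e=(u\to v)$ from $V_{t-1}$ to $V_t$ when $X_e:=X(t)_{uv}\ne0$. Distances, balls, cycles and connectedness ignore orientation. A *dart* is an edge with a direction of travel: $e$ is forward and its reverse $\bar e$ is backward. A walk is *non-backtracking* (NB) if no dart is immediately followed by its reverse.

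For $u\in V_s$ and $v\in V_t$, let $K(u,v)$ be $c^{s-t}$ times the number of directed paths from $u$ to $v$, with $K(v,v)=1$. Call $u$ an *ancestor* of $v$ if $K(u,v)>0$, and a *recent ancestor* if also $t-s\le\ell$. Thus $v$ is a recent ancestor of itself. Put
$$W^-_{v,j}=\sum_{u\in V_{t-j}}K(u,v)\quad(0\le j\le t),\qquad W^-_v=W^-_{v,t}.$$
Reversing the order of the layers gives the *mirror image* of any definition or statement. The mirror image of $W^-$ is written $W^+$.

The *load* $L_v=W_v^-W_v^+$ is $c^{-M}$ times the number of directed paths from $V_0$ to $V_M$ through $v$. We use the following terms.

- A vertex is *heavy* if $L_v>(\log n)^{19/10}$, and *light* otherwise.
- A vertex is *marked* if one of its recent ancestors has $W^->\sqrt{\log n}$.
- A *cluster* is a connected component of the union of all heavy vertices and all paths of length at most $4\ell$, of any orientation, joining two heavy vertices.

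Brackets $\langle\cdot\rangle$ denote the average over a layer.

**Lemma 2.** *With probability tending to one, the following statements and their mirror images hold.*

**(G1)** *All degrees are at most $\log n$. A connected subgraph with $m\le n^{1/10}$ vertices has cycle rank at most $\max(1,Cm/\log n)$. A ball of radius $\sqrt{\log n}$ contains at most one cycle. Two vertices are joined by at most two NB walks of any given length at most $\sqrt{\log n}$.*

**(G2)** *We have $W^-_{v,j}\le\log n$ for all $v,j$. Uniformly over the layers $V_t$, we have $\langle W^-\rangle=1+o(1)$ and $\langle(W^-)^2\rangle\le\sigma+o(1)$, with equality if $t\ge\ell$. The fraction of marked vertices in each layer is at most $e^{-\ell^2/2}$.*

**(G3)** *Let $h_i$, for $i\in V_s$, depend only on the edges before $V_s$. Let $h'_j$, for $j\in V_{s+1}$, depend only on the edges after $V_{s+1}$. Whenever their values lie in $[0,\Pi]$, we have, for all $v\in V_t$ and $s<t-\ell$,*
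$$\frac1c\sum_{i\to j}h_iK(j,v)=\langle h\rangle W_v^-+O(c^{-\ell/5}),$$
$$\frac1{c^2}\sum_{\substack{i\to j,\ i\to j'\\ j'\ne j}}h_ih'_{j'}K(j,v)=\langle h\rangle\langle h'\rangle W^-_v+O(c^{-\ell/5}).$$
*Here $i$ ranges over $V_s$, and $h,h'$ come from any finite list of rules fixed in advance.*

**(G4)** *We have $\max_vL_v\le(1+o(1))\Xi$. The sum of $W^-_v+W^+_v$ along any NB walk of length at most $\ell$ is at most $C\sqrt\Xi$.*

**(G5)** *Each cluster $\Lambda$ has at most $(\log n)^{1/4}$ vertices, and its neighbourhood of radius $(\log n)^{1/3}$ is a tree. If $i\to u$ with $i\notin\Lambda$ and $u\in\Lambda$, then $i$ has no heavy recent ancestor. The inflow*
$$F^-(\Lambda)=|\Lambda\cap V_0|+\frac1c\sum_{i\to u,\ i\notin\Lambda,\ u\in\Lambda}W_i^-$$
*and its mirror image satisfy $F^-(\Lambda)+F^+(\Lambda)\le(2+o(1))\sqrt\Xi$.*

**(G6)** *At least $n^\epsilon$ vertices of $V_{\lfloor M/2\rfloor}$ have $\min(W^-_v,W_v^+)\ge(1-4\epsilon)\sqrt\Xi$.*

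The proof is in appendix B. By (G4) and (G6), the largest load is asymptotic to $\Xi$. From now on we assume that $G$ has these properties.

## 3. Cavity method and deep limit

### 3.1 The equations

Write $\lambda=\zeta^{-2}$ and introduce an auxiliary source $\tau\ge0$. There is one message $x_d$ for each dart $d$. Put
$$a_v=\tau+\zeta\mathbf 1_{V_0}(v)+\sum_{e\text{ into }v}x_e,\qquad b_v=\tau+\zeta\mathbf 1_{V_M}(v)+\sum_{e\text{ out of }v}x_{\bar e}.\tag{2}$$
For $e=(u\to v)$, the equations are
$$x_e=\frac{r_ea_u}{c},\qquad x_{\bar e}=\frac{r_{\bar e}b_v}{c},\tag{3}$$
$$r_e=\frac1{1-a_u(b_u-x_{\bar e})},\qquad r_{\bar e}=\frac1{1-b_v(a_v-x_e)}.\tag{4}$$
For $\tau=0$ these are the cavity equations of [1], whose two families of parameters are $c\zeta x_e$ and $-cx_{\bar e}/\zeta$. We abbreviate them as $x=\Phi(x,\zeta,\tau)$. Each component of $\Phi$ is a power series with non-negative coefficients.

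The following heuristic explains the theorem and guides the proof. At large depth one expects $a_v\approx\zeta W^-_ve^{\sigma\kappa t}$ and $b_v\approx\zeta W^+_ve^{\sigma\kappa(M-t)}$ on $V_t$, where $\lambda=e^{\sigma M\kappa}/\kappa$. The relevant branch ends at $\kappa=1/(\sigma M)$. Moreover $a_vb_v\approx\kappa L_v$ must stay below one, which requires $\kappa<1/\Xi$. The first obstruction is therefore at $\kappa=1/N$, where $\lambda=Ne^\mu$.

Accordingly, put
$$\kappa=\frac{1-\epsilon}N,\qquad\zeta_0^2=(1-\epsilon)\kappa e^{-\sigma\kappa M},\qquad\tau_0=\frac{\zeta_0}{M\log^3n}.$$

**Proposition 3.** *For $0\le\tau\le\tau_0$, equations (2)–(4) have a solution, increasing in $\tau$, in which $x,a,b,r$ are power series in $\zeta$ with non-negative coefficients. These series converge for $|\zeta|\le\zeta_0$. At $\zeta=\zeta_0$,*
$$a_v\le\frac{C(W_v^-+1)}{\sqrt N},\qquad b_v\le\frac{C(W_v^++1)}{\sqrt N},\qquad a_vb_v\le1-\epsilon,$$
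*and $\prod_{d\in\pi}r_d\le C$ for every NB walk $\pi$ of length at most $2\ell$.*

It suffices to construct $\hat x\ge\Phi(\hat x,\zeta_0,\tau_0)$ with positive denominators in (4) and with these bounds. The iterates of $\Phi$ started from zero then increase coefficientwise, stay below $\hat x$, and converge to the required solution.

We first choose factors $\hat r_d\ge1$ and then define $\hat x$ by the linear equations (2) and (3).

### 3.2 Choice of the factors

Put $\delta=1/\log n$, $R=1/\epsilon$ and $\gamma_t=\zeta_0e^{\sigma\kappa t}$. Then $\gamma_t\asymp N^{-1/2}$ and $\gamma_t\gamma_{M-t}=(1-\epsilon)\kappa$. Let $U_v^-=R(W^-_v+\delta)$ if $v$ is marked, and $U_v^-=W_v^-+\delta$ otherwise. Define $U^+$ as the mirror image.

*Light tails.* If $u$ is light and $e=(u\to j)$, set
$$\hat r_e=1+\kappa U_u^-\Big(\delta+\frac1c\sum_{u\to j',\ j'\ne j}U^+_{j'}\Big).\tag{5}$$
Use the mirror formula for backward darts with a light tail. By (G1) and (G2), all these factors satisfy
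$$\hat r_d-1\le C\kappa(\log n)^{19/10}=o(1/\ell).\tag{6}$$

*Heavy tails.* Let $\Lambda$ be a cluster. Its *forward inputs* are the numbers $\tau_0+\zeta_0\mathbf 1_{V_0}(u)$ for $u\in\Lambda$, together with the numbers
$$\check x_e=(1+\epsilon/4)\,\gamma_s(W^-_i+\delta)/c$$
assigned to the edges $e=(i\to u)$ with $i\in V_s\setminus\Lambda$ and $u\in\Lambda$. Its *backward inputs* are the mirror images. Denote the two totals by $\mathcal A$ and $\mathcal B$.

Across $\Lambda$, the quantity $\gamma_s$ changes by a factor $1+o(1)$. Hence (G5) and the arithmetic–geometric mean inequality give
$$\mathcal A\mathcal B\le(1+\epsilon/4+o(1))^2(1-\epsilon)\kappa\,\Xi\le1-\epsilon.\tag{7}$$

Since $\Lambda$ is a tree, (2)–(4) determine a message $\check x_d$ recursively from the inputs, for every dart $d$ with tail in $\Lambda$. We run this recursion with one change: if the tail is light, we use $\hat r_d$ in place of (4). If the tail is heavy, the value produced by (4) is our definition of $\hat r_d$.

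We must check that the denominators are positive. Let $\mathcal A_d,\mathcal B_d$ be the totals of the inputs in the branch behind $d$. Let $p_d$ be the product of $1/\hat r_{d'}$ over the darts $d'$ of that branch that point towards $d$ and have heavy tails, including $d$ itself if its tail is heavy. We claim that
$$1-\mathcal A_d\mathcal B_d\le p_d\le1,\qquad p_d\check x_d\le\begin{cases}\mathcal A_d,&d\text{ forward},\\ \mathcal B_d,&d\text{ backward}.\end{cases}\tag{8}$$

Regard each input as a leaf with $p=1$, for which (8) is clear. Let $d_1,d_2,\dots$ be the darts and inputs arriving at the tail of $d$, other than $\bar d$. Let $a'$ and $b'$ be the sums of their forward and backward messages, and put $p'=\prod_ip_{d_i}$. By induction, $p'a'\le\mathcal A_d$, $p'b'\le\mathcal B_d$, and
$$p'(1-a'b')\ge1-\sum_i\mathcal A_{d_i}\mathcal B_{d_i}-\sum_{i\ne j}\mathcal A_{d_i}\mathcal B_{d_j}=1-\mathcal A_d\mathcal B_d\ge\epsilon .$$
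For a heavy tail, $p_d=p'(1-a'b')$, and $p_d\check x_d$ equals $p'a'/c$ or $p'b'/c$. For a light tail, $p_d=p'$ and $\hat r_d/c\le1$. This proves (8). The same calculation, with no arriving dart omitted, gives $\check a_u\check b_u\le1-\epsilon$ on $\Lambda$.

Consider an NB walk $\pi$ of length at most $2\ell$. Its darts with heavy tails all start in one cluster and lie in the branch behind the last of them. Thus (6)–(8) give
$$\prod_{d\in\pi}\hat r_d\le(1+o(1))R,\tag{9}$$
and $R$ can be omitted if no tail is heavy.

### 3.3 Verification

Define $\hat x,\hat a,\hat b$ by (2) and (3), with $r=\hat r$, $\zeta=\zeta_0$ and $\tau=\tau_0$. Then $\hat a_v$ is a sum over the directed paths ending at $v\in V_t$. Each path contributes the source at its starting vertex multiplied by $\prod_e(\hat r_e/c)$.

Let $\tilde a_v$ be the same sum with $\hat r_e$ replaced by one in the last $\ell$ steps. By (9), for each edge $e$ out of $v$,
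$$\hat a_v,\ c\hat x_e\le(1+o(1))R\,\tilde a_v.\tag{10}$$
The factor $R$ can be omitted if $v$ has no heavy recent ancestor. By (G2), this includes every unmarked vertex.

Telescoping the product along each path gives
$$\tilde a_v=\zeta_0W^-_v+\tau_0\sum_{j\le t}W^-_{v,j}+\sum_{s<t-\ell}\frac1c\sum_{\substack{e=(i\to j)\\ i\in V_s}}\hat a_i(\hat r_e-1)K(j,v).\tag{11}$$
The second term is $o(\zeta_0\delta)$. Put $\rho_s=\max_{i\in V_s}\tilde a_i/(W^-_i+\delta)$, so that $\hat a_i\le(1+o(1))\rho_sU^-_i$.

By (G2), $\langle(U^-)^2\rangle\le\sigma+o(1)$ and $\langle U^+\rangle=1+o(1)$. Insert (5) and apply (G3) with $h=(U^-)^2$ and $h'=U^+$. The light vertices of $V_s$ then contribute at most
$$(\sigma+o(1))\kappa\rho_s(W^-_v+\delta)$$
to (11). For heavy vertices use $\hat r_e\le R$, and apply (G3) with $h=U^-\mathbf 1\{W^->\sqrt{\log n}\}$. Their contribution is $O(\rho_sc^{-\ell/5})=o(\kappa\delta\rho_s)$. Therefore
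$$\rho_t\le(1+o(1))\zeta_0+(\sigma+o(1))\kappa\sum_{s<t}\rho_s .$$
Since $\sigma\kappa M\le1$, induction gives $\rho_t\le(1+o(1))\gamma_t$, uniformly in $t$. The mirror bounds hold for $\hat b$ and the backward messages.

If $u$ is light and $e$ leaves $u$, it follows that
$$\hat a_u(\hat b_u-\hat x_{\bar e})\le(1-\epsilon+o(1))(\hat r_e-1)\le1-1/\hat r_e,\qquad \hat a_u\hat b_u=o(1).$$
So the factor (4), evaluated at $\hat x$, is at most $\hat r_e$. The same holds for backward darts with light tails.

For a dart entering a cluster, (G5) allows us to omit $R$ in (10). Hence $\hat x_d\le\check x_d$ on these darts. Inside the cluster, $\hat x$ and $\check x$ obey the same linear equations, so the inequality persists. The factor (4) is therefore at most $\hat r_d$ at heavy tails too, and $\hat a_u\hat b_u\le1-\epsilon$ there. This proves Proposition 3. ∎

## 4. Upper bound by non-backtracking walks

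We condition on $G$, so that only the signs are random. The cavity solution does not depend on them. Unless stated otherwise, $\tau=0$.

### 4.1 From eigenvalues to walks

Let $\zeta^{-2}$ be an eigenvalue of $Y$, with $0<\zeta\le\zeta_0$. Propagate the corresponding left singular vector of the product forwards, and the right singular vector backwards. This gives a non-zero solution of
$$f_v=\zeta\mathbf 1_{V_0}(v)g_v+\sum_{e=(u\to v)}X_ef_u,\qquad g_u=\zeta\mathbf 1_{V_M}(u)f_u+\sum_{e=(u\to v)}X_eg_v.\tag{12}$$

For $e=(u\to v)$, put $\chi_e=X_ef_u-x_eg_v$ and $\chi_{\bar e}=X_eg_v-x_{\bar e}f_u$. Let $I$ be the sum of $\chi$ over forward darts arriving at $u$. Let $J$ be the sum over backward darts arriving at $u$, other than $\bar e$. At $u$, equations (12) read
$$f_u=a_ug_u+I,\qquad g_u=(b_u-x_{\bar e})f_u+J+X_eg_v .$$
Solving for $f_u$ and using $X_e^2=1/c$ gives $\chi_e=X_er_e(I+a_uJ)$. Together with its mirror image, this says
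$$\chi=B(\zeta)\chi .\tag{13}$$
Here $B_{dd'}=0$ unless $d'$ arrives at the tail $u$ of $d$ and $d'\ne\bar d$. In that case, writing $X_{\bar e}=X_e$,
$$B_{dd'}=X_dr_d\times\begin{cases}1,&d',d\text{ have the same direction},\\a_u,&d'\text{ backward},\ d\text{ forward},\\b_u,&d'\text{ forward},\ d\text{ backward}.\end{cases}$$

If $\chi=0$, then $f_u=a_ug_u$ and $g_u=b_uf_u$ everywhere. Since $a_ub_u<1$, this forces $f=g=0$. Thus $1$ is an eigenvalue of $B(\zeta)$.

### 4.2 Weights of walks

Put $\omega=\tau_0^2$, so that $\omega\ge1/\Pi$. For an NB walk $\pi=(d_1,\dots,d_j)$, define
$$w(\pi)=e^{\omega j}\prod_{i=2}^j|B_{d_id_{i-1}}(\zeta_0)|.$$
The empty walk has weight one.

Given a set $S$ of at most $\Pi$ vertices, call an NB walk of length greater than $\ell$ *pinned* if either of the following holds:

- it ends in $S$;
- it can be prolonged without backtracking, by at most $10\ell$ steps, to reach a cycle of length at most $10\ell$.

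**Lemma 4.** *The following bounds hold for NB walks.*

*(a) $w(\pi\pi')\le Cw(\pi)w(\pi')$, and $w(\bar\pi)\le Cw(\pi)$ for the reversed walk $\bar\pi$.*

*(b) $w(\pi)\le Cc^{-|\pi|/3}$.*

*(c) The sum of $w(\pi)^2$ over walks from a given vertex is at most $\Pi$.*

*(d) The same sum over pinned walks is at most $\Pi c^{-\ell/2}$.*

*Proof.* (a) By Proposition 3 and (G4), the entries of $B$ are bounded. This gives the first inequality. For a dart $d$ with tail $u$, equations (3) and (4) imply
$$r_d=\frac{1-cx_dx_{\bar d}}{1-a_ub_u}.$$
The numerator lies in $[\epsilon,1]$ and is unchanged when $d$ is reversed. The factors $1,a_u,b_u$ in $B$ are also unchanged when a walk is reversed. Reversal therefore only exchanges the numerators belonging to the first and last darts.

(b) Suppose $|\pi|\le\ell$. The product of the factors $r_d$ is bounded. The product of the factors $1,a_u,b_u$ is at most $\exp\sum_{u\in\pi}(a_u+b_u)$, which is bounded by Proposition 3 and (G4). So $w(\pi)\le Cc^{-|\pi|/2}$. For longer walks, cut into pieces of length $\ell$ and use (a).

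(c) The matrix $T_{dd'}=B_{dd'}(\zeta_0)^2$ is the Jacobian of $\Phi$ at the solution. Let $\Delta$ be the solution at $\tau=\tau_0$ minus the solution at $\tau=0$. Since $\Phi$ has non-negative coefficients and $\partial_\tau\Phi_d\ge1/c$,
$$\Delta\ge T\Delta+\tau_0/c,\qquad \tau_0/c\le\Delta_d\le C.$$
Thus $T\Delta\le(1-\tau_0/C)\Delta$, and the row sums of $T^j$ are at most $C\tau_0^{-1}(1-\tau_0/C)^j$. Multiplying by $e^{2\omega(j+1)}$ and summing bounds the contribution of walks with a given last dart by $\Pi$. Reversal and the degree bound give (c).

(d) Fix all but the last $\ell$ steps. By (G1), there are at most $2|S|+C\ell^2$ choices for those steps that make the walk pinned. Now apply (a), (b) and (c). ∎

### 4.3 Averaging over the signs

Take $k=\lceil\omega^{-1}\log^2n\rceil$, so that $k\le\Pi$. For $|\zeta|\le\zeta_0$ we have $|B_{dd'}(\zeta)|\le|B_{dd'}(\zeta_0)|$. Hence
$$\mathbb E_{\rm signs}\|B(\zeta)^{k-1}\|_{\rm HS}^2\le e^{-2\omega k}\sum_{(\pi,\pi')}w(\pi)w(\pi').\tag{14}$$
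The sum is over pairs of NB walks of length $k$, with a common start and a common end, in which every edge used is used at least twice in total. We show that this sum is at most $n^2$.

Let $\Gamma$ be the union of such a pair. It has at most $k$ edges. Its *nodes* are the common start, the common end and the vertices of degree at least three. All other vertices have degree two, so the nodes divide $\Gamma$ into $q\le k$ *arcs*. Both walks are concatenations of whole arcs.

*Pairs with a given union.* Single out the first two traversals of every arc. Their order, their directions and their division between $\pi$ and $\pi'$ can be chosen in at most $(2q+1)(2q)^{2q}\le\Pi^q$ ways. What remains consists of at most $2q+2$ NB walks in $\Gamma$ with prescribed starting points.

By (G1), at most $(2k+2)^{\lceil j/\ell\rceil}$ NB walks of length $j$ in $\Gamma$ start at a given vertex. Since $(2k+2)^{1/\ell}\to1$, Lemma 4(b) bounds their total weight, summed over $j$, by $\Pi$. By Lemma 4(a), the pairs with union $\Gamma$ therefore contribute at most
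$$\Pi^q\prod_{\text{arcs }\alpha}w(\alpha)^2,\tag{15}$$
for any choice of orientations of the arcs.

*The sum over unions.* Call an arc *short* if its length is at most $\ell$, and *long* otherwise. The nodes and short arcs form a graph whose components we call *blobs*.

Build $\Gamma$ from the common start, beginning each arc at a node already placed. First complete the initial blob. Then add a long arc leading to a new blob, complete that blob, and continue. Once all blobs are present, add the remaining long arcs.

These remaining arcs are pinned, with $S$ the set of vertices already placed. An arc leading to a new blob is also pinned if that blob contains a cycle and has at most ten arcs.

All but two nodes have degree at least three, so there are at most $(2q+4)/3$ nodes. The cycle rank of $\Gamma$ is thus at least $(q-1)/3$. It equals the number of remaining long arcs plus the sum of the cycle ranks of the blobs. By (G1), a blob with $j$ arcs has cycle rank at most $\max(1,j/10)$. Discarding the initial blob and the blobs with more than ten arcs, we find at least
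$$\frac{q-1}3-\frac q{10}-1\ge\frac q5-2$$
pinned arcs.

There are $n(M+1)$ choices for the common start, and at most $k+1$ for the common end once $\Gamma$ is built. For each arc, record its starting point among the vertices already placed and whether it is pinned. Sum (15) over the arcs in reverse order, using Lemma 4(c) and (d). The sum in (14) is then at most
$$\sum_{q\ge1}n\,\Pi^q\,c^{-(\ell/2)(q/5-2)}\le n^2 .$$

Consequently (14) tends to zero uniformly on $|\zeta|=\zeta_0$. Cauchy's formula gives
$$\mathbb E_{\rm signs}\sup_{|\zeta|\le(1-\epsilon)\zeta_0}\|B(\zeta)^{k-1}\|_{\rm HS}^2\to0 .$$
With probability tending to one, no $B(\zeta)$ in this disc has eigenvalue $1$. By section 4.1,
$$\lambda_{\max}(Y)\le(1-\epsilon)^{-2}\zeta_0^{-2}\le(1-\epsilon)^{-4}Ne^{\mu}.\tag{16}$$

## 5. Lower bound by local moments

For $v\in V_t$, let $\mathbf p_v$ be column $v$ of $X(1)\cdots X(t)$, and put $m_k(v)=\mathbf p_v^TY^k\mathbf p_v$. Then $\lambda_{\max}^k\ge m_k(v)/m_0(v)$ whenever $m_0(v)>0$. In this section $k$ is fixed as $n\to\infty$.

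### 5.1 Comparison with the covering tree

The moment $m_k(v)$ is a sum over closed walks. Each goes from $v$ back to $V_0$, makes $k$ round trips to $V_M$, and returns to $v$. Let $\tilde m_k(v)$ be the contribution of the walks that lift to closed walks on the universal covering tree of $G$. Then
$$\sum_{k\ge0}\tilde m_k(v)\zeta^{2k+1}=\frac{a_v}{1-a_vb_v},\qquad\tilde m_0(v)=W^-_v.\tag{17}$$

To see this, solve (12) on the cover in formal power series, adding a unit source to the equation for $g_v$. The left side of (17) is then $f_v$. Equation (13) holds for all darts pointing towards $v$. Each coefficient of $\chi$ has finite support, so iterating (13) shows that $\chi$ vanishes on these darts. Hence $f_v=a_vg_v$ and $g_v=b_vf_v+1$, which gives (17).

Next, with the expectation taken over the original, unconditioned ensemble,
$$\mathbb E\sum_{v\in V_t}(m_k(v)-\tilde m_k(v))^2\le\Pi .\tag{18}$$
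Indeed, each term in the expansion is a pair of walks whose union is connected and contains a cycle. If the union has $\mathsf v$ vertices and $\mathsf e$ edges, then $\mathsf v\le\mathsf e$, and the term has expectation between $0$ and $n^{-\mathsf e}$.

The pair consists of $4k+4$ monotone strands. Its *shape* is the sequence of partitions recording which strands coincide in each layer. A shape has at most $n^{\mathsf v}$ labellings. Suppose the partition changes at $j$ steps, not counting the step after $V_t$, where some strands stop. There are at most $C(CM)^j$ such shapes.

At every step other than that one, the number of edges is at least the average of the numbers of vertices in the two adjacent layers. At a change, it exceeds this average by at least $1/2$. Thus $\mathsf v-\mathsf e\le C-j/2$, and the left side of (18) is at most
$$\sum_{j\ge0}C(CM)^jn^{\min(0,\,C-j/2)}\le\Pi .$$

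By (18) and (G6), with probability tending to one there is a vertex $o\in V_{\lfloor M/2\rfloor}$ such that
$$W_o^\pm\ge(1-4\epsilon)\sqrt\Xi,\qquad|m_j(o)-\tilde m_j(o)|\le1\quad(j=0,k).\tag{19}$$

### 5.2 Coefficients of the cavity solution

Let $y(z)$ be the power series solving $y=ze^{\mu y}$. We claim that, uniformly in $t$ and $v\in V_t$,
$$N^{-k}[\zeta^{2k+1}]a_v\ge W^-_v\,[z^k]e^{\sigma ty/N}-o(1)(W_v^-+1).\tag{20}$$
We prove this together with its mirror image for $b_v$, by induction on $k$. For $k=0$ it is clear.

Telescoping as in (11), and keeping the first non-constant term of $r_e$, gives the coefficientwise inequality
$$a_v\ \succeq\ \zeta W_v^-+\sum_{\ell\le s<t-\ell}\frac1{c^2}\sum_{\substack{i\in V_s,\ i\to j,\ i\to j'\\ j'\ne j}}a_i^2\,b_{j'}\,K(j,v).$$
By the induction hypothesis and $ze^{\mu y}=y$, the coefficient of $\zeta^{2k+1}$ in $a_i^2b_{j'}$ is at least
$$N^{k-1}\Big((W_i^-)^2W^+_{j'}\,[z^k]\,ye^{\sigma sy/N}-o(1)(W_i^-+1)^2(W_{j'}^++1)\Big).$$
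Here the coefficients in $z$ are polynomials with non-negative coefficients in $\mu$ and $\sigma s/N$, both of which lie in $[0,1]$.

Apply (G3) and (G2) to both terms. Up to the error allowed in (20), the result is
$$N^kW_v^-\sum_{\ell\le s<t-\ell}\frac\sigma N\,[z^k]\,ye^{\sigma sy/N}.$$
Since $\ell/N\to0$, this Riemann sum is $[z^k]e^{\sigma ty/N}+o(1)$ for $k\ge1$. This proves (20).

### 5.3 The two regimes

It is enough to consider subsequences along which $\mu$ converges. Below, $\mu$ and $y$ refer to the limit. If $\mu=1$, put $\xi=0$. If $\mu<1$, put $\xi=1-8\epsilon$, with $\epsilon$ small enough that $\xi>\mu$. In both cases (19) and (G4) give $\xi\le L_o/N\le2$.

Expand the right side of (17) as $\sum_ja_o^{j+1}b_o^j$ and use (19) and (20). We obtain
$$\left(\frac{\lambda_{\max}}N\right)^k\ge[z^k]H(z)-o(1),\qquad H(z)=\frac{e^{\mu y(z)/2}}{1-\xi y(z)}.$$
The series $H$ has non-negative coefficients.

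- If $\mu=1$, it dominates $y/2=\frac12\sum_{j\ge1}j^{j-1}z^j/j!$. Its radius of convergence is therefore at most $1/e$.
- If $\mu<1$, then $y(z)$ reaches $1/\xi$ at $z=e^{-\mu/\xi}/\xi$. The radius of convergence is at most this value.

In either case some fixed $k$ satisfies $([z^k]H)^{1/k}>(1-9\epsilon)e^\mu$. Hence, with probability tending to one,
$$\lambda_{\max}(Y)\ge(1-9\epsilon)Ne^\mu .$$
Together with (16), this proves Theorem 1. ∎

## 6. Summary and future work

For dilute sign matrices, in the range of depths of Theorem 1, the dense endpoint of [1] needs two corrections. The first is the factor $c/(c-1)$, the second moment of the normalised number of paths arriving at a vertex. It differs from the value $V=1+1/c$ that a formal use of the free formula [7] would suggest. The second is the factor $e^{\mu-1}/\mu$, which appears when the largest load exceeds $Mc/(c-1)$. For $M\ll M_*$, the largest eigenvalue is asymptotic to the largest load itself.

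We have not treated depths beyond powers of $\log n$, rectangular factors, or the fluctuations near $M_*$. Weights of non-constant modulus are also left open. They change the tail of $W$, and we expect them to change the critical depth.

## Appendix A. The tail of the branching process

Put $\psi(s)=e^{c(s-1)}$ and $\phi_j(\theta)=\mathbb Ee^{\theta W_j}$. Then $\phi_{j+1}(\theta)=\psi(\phi_j(\theta/c))$. By induction, $\phi_j(\theta)\le1+\theta+\sigma\theta^2$ for small $\theta\ge0$, uniformly in $j$. So $\phi$ is finite near zero, and by (1) it is finite everywhere. Jensen's inequality gives $\phi_j\le\phi$.

We have $\phi(c^j)=\psi^{\circ j}(\phi(1))\to\infty$. For large $s$, both $\psi(s)\ge e^s$ and $2c\psi(s)\le e^{2cs}$ hold. Hence $\log^*\phi(c^j)=j+O(1)$, and $\theta_n\asymp c^{\log^*n}$. In particular, $1\ll\theta_n\ll\log\log n$.

For $0<s<1$, Jensen's inequality and (1) give
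$$\log\phi(s\theta)\le c\,\phi(\theta/c)^s=c\left(1+c^{-1}\log\phi(\theta)\right)^s .$$
Since $\phi(\theta_n/c)=1+c^{-1}\log n$, it follows that
$$\log\phi(s\theta_n)=O((\log n)^s),\qquad \phi\Big(\frac{(1-\epsilon)\theta_n}c\Big)=(\log n)^{o(1)},\qquad \frac{\log\phi((1+\epsilon)\theta_n/c)}{\log\log n}\to\infty.\tag{A1}$$

We now prove that, if $\epsilon$ is small and $1+2\epsilon<c$,
$$\mathbb P\big(W_\ell\ge(1-3\epsilon)\sqrt\Xi\big)\ge n^{-1/2+\epsilon}.\tag{A2}$$
The variable $W_\ell$ is a sum of a Poisson$(c)$ number of independent copies of $Z=W_{\ell-1}/c$. We have
$$\phi_j(\theta)=\psi^{\circ j}(e^{\theta c^{-j}}),\qquad \phi(\theta)=\psi^{\circ j}(\phi(\theta c^{-j})),\qquad \phi(u)=e^{u+O(u^2)}\ \ (u\to0).$$
Therefore $\phi_{\ell-1}(\theta)\ge\phi((1-o(1))\theta)$ for $\theta=O(\theta_n)$.

Take $\theta=(1+\epsilon)\theta_n$. By (A1), $\mathbb Ee^{\theta Z}\ge\log^4n$. Also $\mathbb Ee^{(1+2\epsilon)\theta_nZ}\le e^{u_0}$, where $u_0=C(\log n)^{(1+2\epsilon)/c}$. Thus the event $Z>u_0$ contributes at most one to $\mathbb Ee^{\theta Z}$, and
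$$\int_0^{u_0}\theta e^{\theta u}\,\mathbb P(Z\ge u)\,du\ge\log^4n-2.$$
As $\theta u_0=o(\log n)$, some $u\le u_0$ satisfies $p:=\mathbb P(Z\ge u)\ge e^{-\theta u}\log n$. Since $p\le1$, we have $u\ge1$.

Put $x=(1-3\epsilon)\sqrt\Xi$ and $j=\lceil x/u\rceil\le\log n$. The number of summands that are at least $u$ is Poisson$(cp)$, so
$$\mathbb P(W_\ell\ge x)\ge e^{-c}(p/j)^j\ge e^{-c-\theta(x+u_0)}.$$
Finally, $\theta x=(\frac12-\epsilon-\frac32\epsilon^2)\log n$, which gives (A2).

## Appendix B. Derivation of Lemma 2

The law of $G$ is invariant under reversal of the layers, so mirror images need no separate proof. Each assertion below holds with probability tending to one.

### B.1 Cycles

The probability that some degree exceeds $\log n$ is smaller than every power of $1/n$. Choosing a spanning tree and then the extra edges shows that the expected number of connected subgraphs with $m$ vertices and cycle rank $r$ is at most
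$$n(M+1)(8c)^m(cm^2/n)^r.\tag{B1}$$
For $m\le n^{1/10}$ and $r\ge\max(2,Cm/\log n)$, this is at most $2^{-m}n^{-r/10}$. Summing proves the bound on cycle ranks.

A ball of radius $\sqrt{\log n}$ with two cycles would contain a connected subgraph of cycle rank two with $O(\sqrt{\log n})$ vertices, which is excluded. In a graph with at most one cycle, an NB walk is determined by its endpoints, its length and its direction around the cycle. This proves (G1). It also gives
$$K(u,v)\le2c^{-j}\quad\text{when }u,v\text{ are }j\le\sqrt{\log n}\text{ layers apart}.\tag{B2}$$

### B.2 Averaging along paths

The number of ancestors of $v$ lying $j$ layers back is dominated by generation $j$ of a branching process with Binomial$(n,c/n)$ offspring. After multiplication by $c^{-j}$, its exponential moments are bounded by $\phi$. Markov's inequality at $\theta=8$, together with (B2), gives $W^-_{v,j}\le\frac12\log n$ for all $v$ and all $j\le\ell$.

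We next prove a concentration estimate. Condition on all edges except those between $V_s$ and $V_{s+1}$. Let $q_j\ge0$, for $j\in V_{s+1}$, be determined by the conditioning, with $\sum_jq_j\le\Pi$ and $\max_jq_j\le\Pi c^{-\ell}$. Replace $K(j,v)$ by $q_j$ in the two sums of (G3).

Each becomes a sum over $i$ of independent non-negative terms. The means are $\langle h\rangle\sum_jq_j$ and $\langle h\rangle\langle h'\rangle\sum_jq_j+O(\Pi/n)$. Discard any term for which $i$ has more than $\log n$ outgoing edges. Both the probability that this happens and its effect on the mean are smaller than every power of $1/n$.

The remaining terms, and the variance of their sum, are at most $\Pi c^{-\ell}$. By Bernstein's inequality, each sum is within $c^{-\ell/3}$ of its mean, except with probability smaller than every power of $1/n$. We may therefore use this estimate for polynomially many choices at once.

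Now proceed by induction on $j>\ell$, assuming that $W^-_{u,j'}\le\log n$ for all $u$ and $j'<j$. The estimate with $q\equiv1/n$ shows that the layer averages of these variables are $1+O(Mc^{-\ell/3})$. Apply it again with $s=t-\ell-1$, $q=K(\cdot,v)$ and $h=W^-_{\cdot,j-\ell-1}$. This gives
$$|W^-_{v,j}-W^-_{v,\ell}|\le c^{-\ell/4},\tag{B3}$$
and closes the induction.

Splitting paths after their first $\ell$ steps now shows that $K(u,v)\le2c^{-\ell}\log n$ whenever $u,v$ are at least $\ell$ layers apart. The concentration estimate therefore applies to $q=K(\cdot,v)$ for every $s<t-\ell$. Together with (B3), this proves (G3).

### B.3 Averages over a layer

For $v\in V_t$, put $\tilde W_v=W^-_{v,\min(t,\ell)}$. Explore the recent ancestors of two given vertices of $V_t$. The explorations can be coupled with two independent Poisson Galton–Watson trees, with failure probability $O(c^{2\ell}/n)$. Hence, for any deterministic function $f$ bounded by $n^{o(1)}$, Chebyshev's inequality gives
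$$\langle f(\tilde W)\rangle=\mathbb Ef(W_{\min(t,\ell)})+O(n^{-1/2+o(1)})\tag{B4}$$
simultaneously in all layers. Taking $f(w)=\min(w,\log n)^2$ and using (B3) proves the second moment assertion of (G2).

By (A2) and (B4), each of the two sets
$$\{v\in V_{\lfloor M/2\rfloor}:W^\pm_{v,\ell}\ge(1-3\epsilon)\sqrt\Xi\}$$
has at least $\frac12n^{1/2+\epsilon}$ elements. The sets are independent, and each is uniform given its size. Their intersection therefore has at least $n^\epsilon$ elements. With (B3), this proves (G6).

To control exponential averages, call $v$ *doubled* if some recent ancestor is joined to it by two directed paths. By (B1), the expected number of subgraphs formed by two such paths is $e^{O(\ell)}$. Condition on the presence of one of them. By (B2), $\tilde W_v$ is at most twice a sum of at most $2\ell$ normalised ancestor counts that use none of its edges. Each count has exponential moments bounded by $\phi$. The probability that one of them exceeds $\ell^2/4$ is $O(\ell e^{-\ell^2/4})$. Thus every doubled vertex has $\tilde W_v\le\ell^3$.

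Put $\theta=(1-\epsilon)\theta_n$. If $v$ is not doubled, then $\tilde W_v$ is itself a normalised ancestor count. Hence
$$\mathbb E\big[e^{\theta\tilde W_v/c};\ \tilde W_v>\ell^3,\ v\text{ not doubled}\big]\le\phi(\theta_n/c)\,e^{-\epsilon\theta_n\ell^3/c}\le e^{-\ell^3}.$$
By Markov's inequality, $\langle e^{\theta\tilde W/c}\mathbf 1\{\tilde W>\ell^3\}\rangle\le e^{-\ell^2}$ in every layer.

A vertex is a recent ancestor of at most $(\ell+1)c^\ell\log n$ vertices. This gives the bound on marked vertices and completes (G2). Applying (B4) to the part $\tilde W\le\ell^3$, and using (A1) and (B3), we also obtain
$$\langle e^{\theta W^\pm/c}\rangle\le(\log n)^{1/10}\quad\text{in every layer}.\tag{B5}$$

### B.4 The flow through a small connected set

For a vertex set $\Lambda$ and $u\in\Lambda\cap V_t$, let $F^-_u$ be $c^{-t}$ times the number of directed paths from $V_0$ to $u$ that meet $\Lambda$ only at $u$. Define $F_u^+$ as the mirror image, and put $F(\Lambda)=\sum_{u\in\Lambda}(F_u^-+F_u^+)$. Splitting a path at its first visit to $\Lambda$ gives
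$$W^-_v=\sum_{u\in\Lambda}F^-_uK(u,v)\qquad(v\in\Lambda).\tag{B6}$$
We claim that every connected $\Lambda$ with $|\Lambda|\le\sqrt{\log n}$ satisfies
$$F(\Lambda)\le(2+o(1))\sqrt\Xi,\qquad\text{and}\qquad F(\Lambda)\le(\log n)^{2/3}\ \text{ if }\Lambda\text{ spans a cycle}.\tag{B7}$$

Fix $\Lambda$ and condition on the edges with both or neither of their endpoints in $\Lambda$. Deleting $\Lambda$ can only decrease $W^\pm$. So (B5) implies the same bound for the path counts in $G-\Lambda$, and that bound is determined by the conditioning.

When it holds, the variables $F^\pm_u$ are conditionally independent, and each satisfies $\mathbb Ee^{\theta F_u^\pm}\le\exp(c(\log n)^{1/10})$. The conditional probability that $F(\Lambda)>x$ is then at most
$$\exp\big(-\theta x+2c(\log n)^{3/5}\big).$$
By (B1), the expected number of connected sets in question is $ne^{O(\sqrt{\log n})}$. For those spanning a cycle it is $e^{O(\sqrt{\log n})}$. Take $x=(1+\epsilon)\theta^{-1}\log n$ in the first case and $x=(\log n)^{2/3}$ in the second. Since $\epsilon$ is arbitrary, (B7) follows.

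*Proof of (G4).* Taking $\Lambda=\{v\}$ bounds the load. Now consider an NB walk of length at most $\ell$, and the ball of radius $(\log n)^{2/5}$ around its start.

If the ball is a tree, the walk is a path and $K(u,v)\le c^{-{\rm dist}(u,v)}$ on it. Summing (B6) and its mirror image along the path gives the bound $C\sqrt\Xi$.

Otherwise, the walk lies in a connected set of at most $\sqrt{\log n}$ vertices that spans a cycle. By (B2), (B6) and (B7), all its vertices have $W^\pm_v\le2(\log n)^{2/3}$, which again suffices. This also shows that the ball of radius $(\log n)^{2/5}$ around a heavy vertex is a tree.

*Proof of (G5).* For $\Lambda$ as in (B7), and $u,u'\in\Lambda$ lying $j$ layers apart,
$$\sum_vK(u,v)K(v,u')=(j+1)K(u,u')\le C.$$
Hence (B6) and its mirror image give $\sum_{v\in\Lambda}L_v\le CF(\Lambda)^2\le C\log^2n$.

The heavy vertices of a cluster are connected under the relation of being at distance at most $4\ell$. If there were $j=\lceil(\log n)^{1/9}\rceil$ of them or more, then $j$ would lie in a connected set of at most $4\ell j$ vertices. Their total load would exceed $(\log n)^{1/9+19/10}$, a contradiction.

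A cluster therefore lies within distance $O(\ell j)$ of each of its heavy vertices. Its neighbourhood of radius $(\log n)^{1/3}$ is thus a tree, and the cluster has $O(\ell j^2)\le(\log n)^{1/4}$ vertices.

Finally, let $\Lambda$ be a cluster, and let $i\to u$ with $i\notin\Lambda$ and $u\in\Lambda$. A directed path from $\Lambda$ to $i$ would have length at most $|\Lambda|$ and would create a cycle in this neighbourhood. So $i$ has no ancestor in $\Lambda$. It follows that $F^-(\Lambda)=\sum_uF^-_u$, and (B7) gives the flow bound in (G5).

Every vertex of $\Lambda$ is within distance $2\ell$ of a heavy vertex of $\Lambda$. A heavy recent ancestor of $i$ would therefore belong to $\Lambda$, which has just been excluded. This proves (G5) and completes the proof of Lemma 2. ∎
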